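# Stable Students Track Their Teachers: Error Bounds for On-Policy Flow Distillation on Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation trains a few-step generator to match a teacher's velocity along the generator's own trajectories. Existing error bounds grow exponentially with the teacher's Lipschitz constant, which can mean exponentially with the dimension $d$. We replace this factor by the sensitivity of the *student*.

Take any data distribution of diameter $D$, and let the teacher be its exact probability flow, stopped at noise level $\sigma$. Suppose the student's output map is $\Lambda$-Lipschitz and its mean on-policy error is $\varepsilon$. Then, outside an $\tilde O(\varepsilon+\varepsilon D\Lambda^2/\sigma^3)$ fraction of seeds, the two outputs differ by $O(\Lambda)$ times the on-policy error of that seed. A moment bound on the student's Jacobian also gives a polynomial guarantee. For hypercube data and suitable constants $\Lambda,\sigma$, the exceptional fraction is optimal up to logarithms: a student with error $O(\log d/\sqrt d)$ can miss 98% of the data. A weaker polynomial bound covers guided or learned teachers with Lipschitz Jacobians, provided the student is locally bi-Lipschitz.

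Finally, for bounded data, the exact teacher and an *arbitrary* student, we show that querying the teacher at re-noised states gives $\ell_2$ losses that control the KL divergence of the smoothed output from the smoothed data. This bound is dimension-free, with a logarithmic rate. The plain loss admits no such bound.

## 1 Introduction

Flow models generate data by integrating an ODE, and distillation compresses this integration into a few network evaluations. In π-Flow (Chen et al., 2025b), the student rolls out a cheap policy and is trained to match the teacher's velocity at the states it visits. This procedure, called π-ID, needs only an $\ell_2$ loss. Empirically, its students reproduce the teacher's images seed by seed and retain its diversity.

It is not clear why a small loss should imply either property. Chen et al. appeal to the linear error bound of DAgger (Ross et al., 2011), which requires an expert that can recover from a mistake at bounded cost. A probability flow need not recover, since it separates nearby trajectories whenever it chooses between modes. Accordingly, existing bounds carry a Grönwall factor (Boffi et al., 2025; Li et al., 2026). For data of diameter $D$, this factor can be $\exp(\Theta(D^2/\sigma^2))$, and $D^2$ is proportional to $d$ for images.

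Our starting point is that the inverse flow, from data to noise, is well behaved for every bounded distribution. It is known to be Lipschitz, and we prove that it is also smooth, with a dimension-free bound on its second derivative. A student with small on-policy error is an approximate right inverse of this map. If the student is stable, smoothness forces it to be close to the true inverse.

Our contributions are:

- **A polynomial error bound** for any bounded data and the exact teacher, assuming only a moment bound on the student's Jacobian (Theorem 1).
- **A matching example of mode collapse**, which shows that the dependence on dimension is optimal up to logarithms on the hypercube (Theorem 2).
- **An extension to guided and learned teachers** with Lipschitz Jacobians, for locally bi-Lipschitz students (Theorem 3).
- **A re-noised imitation loss** that bounds a smoothed KL divergence for bounded data and the exact teacher, with no regularity assumption on the student (Theorem 4).

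## 2 Preliminaries

Let $\mu$ be a distribution on $\mathbb R^d$ whose support has diameter at most $D\in(0,\infty)$. For independent $X\sim\mu$ and $Z\sim\mathcal N(0,I)$, let $\mu_t$ be the law of $(1-t)X+tZ$. The *exact teacher* is the velocity field

$$v(x,t)=\frac{x-\mathbb E[X\mid (1-t)X+tZ=x]}{t}.\tag{1}$$

Fix $\sigma\in(0,1)$. Integrating $v$ from $t=1$ to $t=\sigma$ maps a seed $z\sim\mathcal N(0,I)$ to a sample $T(z)\sim\mu_\sigma$. We use this teacher everywhere except in §3.3.

A *student* is a jointly measurable family of absolutely continuous paths $x_t(z)$, $t\in[\sigma,1]$, with $x_1(z)=z$. We write $\pi_t(z)=\dot x_t(z)$ for its velocity and $G(z)=x_\sigma(z)$ for its output. This covers π-Flow with any policy and any number of network evaluations. Its *on-policy error* is

$$r(z)=\int_\sigma^1\|\pi_t(z)-v(x_t(z),t)\|\,\frac{dt}{t},\qquad \varepsilon=\mathbb E\,r(z).\tag{2}$$

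The data-free π-ID loss with time weight $1/t$ is

$$\mathcal L(0)=\mathbb E\int_\sigma^1\|\pi_t-v(x_t,t)\|^2\,\frac{dt}{t}.$$

By Cauchy–Schwarz, $\varepsilon^2\le\log(1/\sigma)\,\mathcal L(0)$. Vector norms are Euclidean and are not normalized by the dimension. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Teacher Alignment from On-Policy Error

### 3.1 A Polynomial Error Bound

The only regularity assumed below concerns the student's output map.

**Theorem 1** (A stable student tracks the exact teacher). *Let $G$ be locally Lipschitz with $\mathbb E\|\nabla G(z)\|^p\le\Lambda^p$ for some $p\ge2$ and $\Lambda>0$. Let $\beta\in(0,1)$ and $L=\Lambda\beta^{-1/p}$. Then*

$$\mathbb P\big(\|G(z)-T(z)\|>8L\,r(z)\big)\le3\beta+8\varepsilon+80\,\varepsilon\,\frac{DL^2}{\sigma^3}\sqrt{p+2\log 2d}.$$

The proof is in §A. Suppose that $G$ is $\Lambda$-Lipschitz and $0<\varepsilon\le e^{-2}$. Taking $\beta=\varepsilon$ and $p=\log(1/\varepsilon)$ gives $\|G(z)-T(z)\|\le8e\Lambda\,r(z)$, except on a set of seeds of probability

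$$O\Big(\varepsilon+\varepsilon\,\frac{D\Lambda^2}{\sigma^3}\sqrt{\log(d/\varepsilon)}\Big).\tag{3}$$

The case $p=2$ accommodates students with steep transitions between modes. In §A.5, it applies with polynomial parameters to a teacher whose Lipschitz constant is exponential.

**Quality and diversity.** Since $T(z)\sim\mu_\sigma$, Theorem 1 couples the student's output to the noisy data. Let $\beta'$ be its right-hand side. For every $\eta>0$, the two samples are within $8L\eta$ with probability at least $1-\beta'-\varepsilon/\eta$. This controls both spurious samples and missing mass.

**Why the student's sensitivity suffices.** Running the teacher backward from $G(z)$ yields a seed within $r(z)$ of $z$. The remaining danger is that the teacher amplifies this small change of seed. By smoothness, the inverse flow would then be nearly flat in some direction, throughout a neighborhood of $G(z)$. To invert it approximately on nearby seeds, the student would have to move a long way, which a stable student cannot do.

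**Uniform errors.** If the error is small on *every* seed, the diameter drops out.

**Proposition 1.** *If $G$ is $\Lambda$-Lipschitz and $r(z)\le\bar r$ for all $z$, then $\|G(z)-T(z)\|\le\Lambda\bar r$ for all $z$.*

The proof is in §A.1. Training controls only an average error, and the next result shows that this difference matters.

### 3.2 Mode Collapse at Small Loss

On the hypercube, $D\le2\sqrt d$. For constant $\Lambda$ and $\sigma$, Eq. (3) therefore allows an $\tilde O(\varepsilon\sqrt d)$ fraction of seeds to go wrong. A very simple student attains this fraction.

**Theorem 2** (The exceptional fraction is optimal up to logarithms). *There are absolute constants $C,c>0$ for which the following holds with $\sigma=1/5$, all sufficiently large $d$, and all $\alpha\in[1/d,0.99]$. There exist a distribution $\mu$ on $\{-1,1\}^d$, a student with $C$-Lipschitz output map, and a set $S$ such that*

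$$\varepsilon\le\frac{C\alpha\log d}{\sqrt d},\qquad \mu_\sigma(S)\ge\alpha(1-e^{-cd}),\qquad \mathbb P\Big(\operatorname{dist}(G(z),S)\le\tfrac{\sqrt d}{20}\Big)\le e^{-cd}.$$

The student is a factorized GMFlow policy (Chen et al., 2025a) with two point masses per coordinate. It ignores a random code that carries an $\alpha$ fraction of the data. The teacher's corrective signal is concentrated in a short range of noise levels and contributes little to Eq. (2). The proof is in §B.

### 3.3 Guided and Learned Teachers

Classifier-free guidance and network approximation can destroy the monotonicity used in Theorem 1. A polynomial bound survives if the student is stable in both directions along its whole rollout.

**Theorem 3** (General teachers). *Let $v$ be any velocity field that is piecewise continuous in $t\in[\sigma,1]$ and whose spatial Jacobian is bounded and $M$-Lipschitz. Define $T$, $r$ and $\varepsilon$ using this field. Let $\Lambda\ge1$ and*

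$$0<\rho\le\frac1{256\,d\,(1+M)\Lambda^5}.$$

*Suppose that, with probability at least $1-\beta$ over $z$, every map $x_t(\cdot)$ is $\Lambda$-bi-Lipschitz on the closed ball of radius $4\rho\sqrt d$ about $z$. Then*

$$\mathbb P\big(\|G(z)-T(z)\|>8\Lambda^2r(z)\big)\le\beta+\rho^2+\frac{400\Lambda^3\varepsilon}{\rho}.$$

The proof is in §C. The size of the teacher's Jacobian does not enter the bound. The field in Eq. (1) has a $D^3/\sigma^5$-Lipschitz Jacobian, so guidance with scale $\omega\ge1$ satisfies the assumption with $M=(2\omega-1)D^3/\sigma^5$.

## 4 Re-Noised Imitation

The results of §3 need the total error over all coordinates to be small. We now consider errors that are small only *per coordinate*. In this regime, the plain loss does not even guarantee sample quality.

**Proposition 2.** *Fix $\sigma\in(0,1)$ and $\bar a>0$, and let $\mu$ be uniform on $\pm(1,\dots,1)$. For large $d$, there is a linear student with $\mathcal L(0)/d\le8/\sqrt d$ for which the KL divergence in Eq. (5) below is $\Omega(d)$.*

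This student balances between the two modes and outputs their average (§D.3). It matches the teacher there, but a small perturbation would reveal that the balance is unstable. This suggests adding noise to the state before querying the teacher.

For $a\ge0$, define

$$\hat x_a(x,t)=\mathbb E\big[X\,\big|\,(1-t)X+t\sqrt{1+a}\,Z=x\big].$$

After rescaling, this is one teacher evaluation at a higher noise level. With independent $\zeta\sim\mathcal N(0,I)$, the *re-noised loss* is

$$\mathcal L(a)=\mathbb E\int_\sigma^1\Big\|\pi_t-\frac{x_t-\hat x_a(x_t+t\sqrt a\,\zeta,\,t)}{t}\Big\|^2\frac{dt}{t}.\tag{4}$$

At $a=0$, this is the π-ID loss. The student's rollout is unchanged and remains deterministic.

**Theorem 4** (Re-noised losses control KL divergence for any student). *Let the student have $\mathcal L(0)<\infty$ and output law $q$. For every $\bar a>0$, with $\gamma=\mathcal N(0,\bar a\sigma^2I)$,*

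$$\mathrm{KL}(q*\gamma\,\|\,\mu_\sigma*\gamma)\le2\log(1/\sigma)\left(\int_0^{\bar a}\frac{da}{\mathcal L(a)}\right)^{-1}.\tag{5}$$

*Moreover, if $\operatorname{tr}\operatorname{Cov}(\mu)\le d$, the teacher's own trajectories satisfy $\mathcal L(a)\le2ad\log(1/\sigma)$ for all $a\ge0$.*

The proof is in §D.

**A dimension-free guarantee.** Suppose the student meets the teacher's bound up to a factor $K$ and an error floor $\eta$, in the sense that $\mathcal L(a)\le2K(a+\eta)d\log(1/\sigma)$ for $a\le\bar a$. Then

$$\frac1d\,\mathrm{KL}(q*\gamma\,\|\,\mu_\sigma*\gamma)\le\frac{4K\log^2(1/\sigma)}{\log(1+\bar a/\eta)}.\tag{6}$$

The rate in $\eta$ is slow, but it is uniform over the dimension, the diameter, the data distribution and the student.

**Interpretation.** If the KL divergence is at most $\kappa d$, a set of smoothed data mass at most $e^{-cd}$ has smoothed student mass at most $(\kappa d+\log2)/(cd)$. For $\kappa\ll c$, this rules out exponentially unlikely outputs and collapse onto an exponentially small part of the data. It does not determine the weights of individual modes.

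## 5 Related Work

The closest earlier result is the error bound of Boffi et al. (2025) for Lagrangian flow map distillation, whose loss is also evaluated on student trajectories. Their bound is exponential in an integrated Lipschitz constant of the teacher. Recent analyses of distillation also use Grönwall-type factors (Li et al., 2026; Cheng et al., 2026; Gao et al., 2026). Theorems 1 and 3 replace these factors by polynomials in the student's sensitivity. Shen et al. (2026) and Nath et al. (2026) study the complementary question of whether stop-gradient training converges.

Bounds that involve the learned model's regularity are known when the error is measured under the *teacher's* marginals (Song et al., 2023; Benton et al., 2024). Such losses see every mode by construction, whereas an on-policy loss need not. Other guarantees for ODE samplers assume control of the learned score's derivatives (Li et al., 2024; Huang et al., 2024). Zhou (2026) shows that small off-policy error alone is insufficient for Wasserstein convergence.

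Our proofs draw on several existing ideas. The Lipschitz property of the inverse flow belongs to the theory of heat flow transport (Kim & Milman, 2012; Mikulincer & Shenfeld, 2023). Viewing an approximate trajectory as close to an exact one is classical shadowing (Hammel et al., 1987). Bounding third moments by the diameter times second moments follows self-concordant analysis (Bach, 2010). The random code in Theorem 2, with its narrow range of informative noise levels, is adapted from the query lower bound of Xun & Price (2026).

Noise injection is used for robust imitation by Laskey et al. (2017), and π-Flow perturbs its rollouts through GM dropout. Distribution matching also queries the teacher at re-noised samples, but trains an auxiliary score network (Yin et al., 2024). The proof of Theorem 4 is related in spirit to shifted divergences (Feldman et al., 2018) and to logarithmic stability estimates for flows (Crippa & De Lellis, 2008).

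## 6 Conclusion

For bounded data and the exact teacher, on-policy distillation of a stable student has a polynomial error bound. On the hypercube, its dependence on dimension is optimal up to logarithms. Re-noising the teacher's queries gives a dimension-free guarantee even without student stability.

These results concern population losses and do not show that training reaches a small loss. We do not claim that the powers of $\Lambda$ and $\sigma$ are optimal. Whether the logarithmic rate in Eq. (6) is necessary at fixed $\sigma$ is left open.

## A Proof of Theorem 1

We first show that the student approximately inverts a smooth encoder. We then prove that the encoder is well conditioned at most student outputs, which turns approximate inversion into a forward error bound.

### A.1 Shadowing

Set $\lambda=1/t-1$, $\lambda_*=1/\sigma-1$ and $y_\lambda=x_t/t$. The teacher ODE becomes $y'=m(y,\lambda)$, where $m$ is the mean of the posterior proportional to

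$$\exp\big(\lambda\langle y,x\rangle-\lambda^2\|x\|^2/2\big)\,\mu(dx).$$

Let $\xi=X-m$ under this posterior, and let $\Sigma=\mathbb E\,\xi\xi^\top$. Then $\|\xi\|\le D$, and differentiation gives

$$\nabla m=\lambda\Sigma\succeq0,\qquad\nabla^2m=\lambda^2\,\mathbb E\,\xi^{\otimes3}.\tag{7}$$

The student satisfies $y_\lambda'=u_\lambda$ with $u_\lambda=x_t-t\pi_t$, and Eq. (2) becomes

$$r(z)=\int_0^{\lambda_*}\|u_\lambda-m(y_\lambda,\lambda)\|\,d\lambda.$$

Let the *encoder* $\mathcal E$ be the teacher's flow from $\lambda_*$ back to $0$. It is a smooth diffeomorphism of $\mathbb R^d$ with inverse $T/\sigma$. Write

$$Y=G/\sigma,\qquad\delta(z)=\mathcal E(Y(z))-z.$$

**Lemma 1.** *For every $z$, $\|\delta(z)\|\le r(z)$.*

*Proof.* Let $\bar y$ be the teacher trajectory ending at $Y(z)$. Since $m$ is monotone in $y$,

$$\frac{d}{d\lambda}\|y_\lambda-\bar y_\lambda\|\ge-\|u_\lambda-m(y_\lambda,\lambda)\|$$

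almost everywhere. The distance is $\|\delta(z)\|$ at $0$ and vanishes at $\lambda_*$. Integrating proves the claim. ∎

*Proof of Proposition 1.* Fix $z$. By Lemma 1, the continuous map $z'\mapsto z-\delta(z')$ sends the closed ball of radius $\bar r$ about $z$ into itself. Brouwer's theorem gives a fixed point $z'$. It satisfies $\mathcal E(Y(z'))=z$, so $G(z')=T(z)$. Hence $\|G(z)-T(z)\|\le\Lambda\|z-z'\|\le\Lambda\bar r$. ∎

### A.2 Smoothness of the Encoder

In the rest of §A, let $M=D/(2\sigma)$.

**Lemma 2.** *At every point and for every unit vector $w$,*

$$\|\nabla^2\langle w,\mathcal E\rangle\|_F\le M,\qquad\|\partial_w\nabla\mathcal E\|_F\le M.$$

*Proof.* Along a teacher trajectory, let $J_\lambda=\partial y_\lambda/\partial y_{\lambda_*}$ and $K_\lambda=J_0J_\lambda^{-1}$. By Eq. (7),

$$J'=\lambda\Sigma J,\quad J_{\lambda_*}=I,\qquad K'=-\lambda K\Sigma,\quad K_0=I.$$

Thus $(J^\top J)'=2\lambda J^\top\Sigma J\succeq0$ and $(KK^\top)'=-2\lambda K\Sigma K^\top\preceq0$. In particular, $\|J\|,\|K\|\le1$.

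Put $U=K\xi$ and $V=J^\top\xi$, so that $\|U\|,\|V\|\le D$. Integrating the last two identities gives

$$\int_0^{\lambda_*}\lambda\,\mathbb E\,UU^\top d\lambda\preceq\tfrac12I,\qquad\int_0^{\lambda_*}\lambda\,\mathbb E\,VV^\top d\lambda\preceq\tfrac12I.\tag{8}$$

Let $H_\lambda$ be the second derivative of $y_\lambda$ with respect to $y_{\lambda_*}$. Differentiating the ODE twice yields $(KH)'=\lambda^2\,\mathbb E[U\otimes V\otimes V]$, with $H_{\lambda_*}=0$. Therefore

$$\nabla^2\mathcal E=-\int_0^{\lambda_*}\lambda^2\,\mathbb E[U\otimes V\otimes V]\,d\lambda.$$

For a matrix $B$ with $\|B\|_F=1$, Cauchy–Schwarz and Eq. (8) give

$$\big|\big\langle B,\nabla^2\langle w,\mathcal E\rangle\big\rangle\big|\le\lambda_*D\int_0^{\lambda_*}\lambda\,\mathbb E\big[|\langle w,U\rangle|\,\|BV\|\big]d\lambda\le\frac{\lambda_*D}{2}\le M.$$

For the second bound, use $|U^\top BV|\le D\|BV\|$ and replace $\langle w,U\rangle$ by $\langle w,V\rangle$. ∎

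### A.3 Local Concentration

We use two published inequalities. Let $g,g'$ be independent standard Gaussian vectors.

- **Pisier (1986).** If $f$ is a locally Lipschitz map into a finite-dimensional normed space and $p\ge1$, then $\mathbb E\|f(g)-\mathbb Ef(g)\|^p\le1.6^p\,\mathbb E\|\sum_ig_i'\,\partial_if(g)\|^p$ whenever the right side is finite.
- **Tropp (2012).** If $d\times d$ matrices $B_i$ satisfy $\|\sum_iB_iB_i^\top\|\le s^2$ and $\|\sum_iB_i^\top B_i\|\le s^2$, then $\mathbb P(\|\sum_ig_iB_i\|\ge h)\le2d\,e^{-h^2/(2s^2)}$.

The second inequality says that $\|\sum_ig_iB_i\|^2/(2s^2)$ is stochastically dominated by $\log2d$ plus a unit exponential variable. For $p\ge2$, that exponential has $L^{p/2}$ norm at most $p/2$. Hence

$$\Big(\mathbb E\Big\|\sum_ig_iB_i\Big\|^p\Big)^{1/p}\le bs,\qquad b=\sqrt{p+2\log2d}.\tag{9}$$

Set $\ell=L/\sigma$ and $\rho=(1+14Mb\ell^2)^{-1}$. Represent the seed as

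$$z=\sqrt{1-\rho^2}\,z_0+\rho g,$$

where $z_0$ and $g$ are independent standard Gaussians. Define

$$N=\|\nabla Y(z)\|,\qquad A=\nabla\mathcal E(Y(z)),\qquad\bar A=\mathbb E[A\mid z_0],\qquad\Delta=\|A-\bar A\|.$$

The hypothesis of Theorem 1 reads $\mathbb EN^p\le\beta\ell^p$.

**Lemma 3.** $\mathbb E\Delta^p\le\beta\,(8\ell)^{-p}$.

*Proof.* Let $B_i=\partial A/\partial g_i$. For a unit vector $w$, the chain rule and Lemma 2 give

$$\sum_i\|B_i^\top w\|^2=\rho^2\big\|\nabla^2\langle w,\mathcal E\rangle\,\nabla Y\big\|_F^2\le(\rho MN)^2,$$

$$\sum_i\|B_iw\|^2=\rho^2\big\|(\partial_w\nabla\mathcal E)\,\nabla Y\big\|_F^2\le(\rho MN)^2.$$

Apply Pisier's inequality conditionally on $z_0$, and then Eq. (9) conditionally on $(z_0,g)$. This gives

$$(\mathbb E\Delta^p)^{1/p}\le1.6\,b\rho M\ell\,\beta^{1/p}\le\beta^{1/p}/(8\ell).\qquad∎$$

### A.4 Inverting the Encoder

Consider the five events

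$$\mathbb E[N^p\mid z_0]\le\ell^p,\qquad\mathbb E[\Delta^p\mid z_0]\le(8\ell)^{-p},\qquad\Delta\le\frac1{8\ell},$$

$$\mathbb E[r(z)\mid z_0]\le\frac\rho8,\qquad r(z)<\frac1{64M\ell^2}.$$

By Markov's inequality, the probability that any of them fails is at most

$$3\beta+\frac{8\varepsilon}\rho+64M\ell^2\varepsilon=3\beta+8\varepsilon+(56b+32)\,\varepsilon\frac{DL^2}{\sigma^3}.$$

Since $b>4/3$, this is at most the bound in Theorem 1. Assume from now on that all five events hold.

**The encoder is well conditioned.** Fix $z_0$ and a unit vector $w$. Put $s=\langle w,g\rangle$ and $\varphi=e^{-s^2/2}$, so that $\mathbb E\varphi=1/\sqrt2$. Gaussian integration by parts and Lemma 1 give

$$\big|\mathbb E[\varphi\,w^\top\nabla\delta\,w\mid z_0]\big|=\frac1\rho\Big|\mathbb E\big[2se^{-s^2/2}\langle w,\delta\rangle\,\big|\,z_0\big]\Big|\le\frac{2e^{-1/2}}8<0.16.$$

Since $A\nabla Y=I+\nabla\delta$ almost everywhere, Hölder's inequality with $p\ge2$ yields

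$$\frac12<\mathbb E[\varphi\,w^\top A\nabla Yw\mid z_0]\le\|\bar A^\top w\|\,\mathbb E[N\mid z_0]+\mathbb E[\Delta N\mid z_0]\le\ell\,\|\bar A^\top w\|+\frac18.$$

This holds for every unit $w$, so the smallest singular value of $\bar A$ is at least $3/(8\ell)$. By the third event, that of $A$ is at least $1/(4\ell)$.

**The teacher's output is nearby.** By Lemma 2, $\|(\nabla\mathcal E)^{-1}\|\le8\ell$ on the ball of radius $1/(8M\ell)$ about $Y(z)$. The curve

$$\theta\mapsto\mathcal E^{-1}\big(z+(1-\theta)\delta(z)\big),\qquad\theta\in[0,1],$$

joins $Y(z)$ to $T(z)/\sigma$. Inside the ball, its speed is at most $8\ell\,r(z)<1/(8M\ell)$, so it never leaves the ball. Its length is therefore at most $8\ell\,r(z)$. Multiplying by $\sigma$ completes the proof of Theorem 1. ∎

### A.5 A Two-Mode Example

Let $\mu$ be uniform on $\pm D/2\in\mathbb R$, with $R=\lambda_*D/2\ge1$. The map $\hat T=T/\sigma$ is the increasing transport from $\mathcal N(0,1)$ to the density $f$ of $\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$. Its slope at zero is $e^{R^2/2}$.

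Away from zero, $\hat T'(z)=O(1+1/|z|)$. Indeed, $\int_0^yf\le\sqrt{2\pi}f(y)$ for $0\le y\le R$, which gives this estimate when $0\le\hat T(z)\le R$. When $\hat T(z)\ge R$, the inequality $\hat T(z)\le z+R$ gives $\hat T'(z)\le2$.

For $h\in(0,1]$, let $Y$ agree with $\hat T$ outside $[-h,h]$ and be linear inside. A student can produce $Y$ by quickly shifting its seed to $\mathcal E(Y(z))$ and then following the teacher, with $r(z)\le2h\,\mathbf 1\{|z|\le h\}$. Hence $\varepsilon=O(h^2)$ and $\mathbb E|Y'|^2=O(R^2/h)$. For fixed $\sigma$, Theorem 1 with $p=2$ gives failure probability $3\beta+O(R^3h/\beta)$, which is polynomial in $R$.

## B Proof of Theorem 2

We use the coordinates of §A.1, with $\lambda_*=4$. The constants $C,c$ are absolute and may change from line to line.

### B.1 Construction

Let $\nu$ be uniform on $\{-1,1\}^d$. Draw $c_1,\dots,c_n$ independently from $\nu$, where $n=\lceil2^{d/2}\rceil$, and set

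$$\mu=(1-\alpha)\nu+\frac\alpha n\sum_j\delta_{c_j}.$$

The student follows the probability flow of $\nu$, whose denoiser is $m_\nu(y,\lambda)=\tanh(\lambda y)$ coordinatewise. Its output map $Y$ is $e^8$-Lipschitz. Its state $y_\lambda$ is independent of the code and has the law of $\lambda X+Z$ with $X\sim\nu$.

### B.2 The Error at One Noise Level

Fix $\lambda$, and let $y=\lambda X+Z$. Let $\nu_y$ be the posterior of $X$, and define

$$W(x)=\frac1n\frac{d\nu_y}{d\nu}(x),\qquad W_j=W(c_j),\qquad W=W(X),\qquad\xi_j=c_j-m_\nu.$$

Bayes' rule gives

$$m-m_\nu=\frac{\alpha\sum_jW_j\xi_j}{1-\alpha+\alpha\sum_jW_j}.\tag{10}$$

Also, $\mathbb E[\sum_jW_jf(c_j)\mid y]=\mathbb E[f(X)\mid y]$ for every $f$. We split the numerator of Eq. (10) at $\tau=d^{-2}$, using $\|\xi_j\|\le2\sqrt d$ and $1-\alpha\ge0.01$.

**Small weights.** Given $y$, the sum over $W_j\le\tau$ has total variance at most $4d\tau$ and mean $\mathbb E[(X-m_\nu)\mathbf 1\{W\le\tau\}\mid y]$. Since $\nu_y$ is a product measure, $\operatorname{Cov}(\nu_y)\preceq I$. The squared norm of this mean is thus at most $\operatorname{Var}(\mathbf 1\{W\le\tau\}\mid y)$. These terms contribute at most

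$$100\alpha\Big(\frac2{\sqrt d}+\sqrt{P_1(\lambda)}\Big),\qquad P_1(\lambda)=\min\{\mathbb P(W\le\tau),\mathbb P(W>\tau)\},\tag{11}$$

to $\mathbb E\|m-m_\nu\|$.

**Large weights.** The coefficient of $\xi_j$ in Eq. (10) is at most $\min(1,100\alpha W_j)$. Since $\alpha\ge1/d$, this is at most $100\alpha\min(d,W_j)$. The terms with $W_j>\tau$ therefore contribute at most

$$200\alpha\sqrt d\;\mathbb E\big[\min(1,d/W)\,\mathbf 1\{W>\tau\}\big]\le200\alpha\sqrt d\Big(P_2(\lambda)+\frac1d\Big),\tag{12}$$

where $P_2(\lambda)=\mathbb P(|\log W|\le2\log d)$.

### B.3 Integrating over Noise Levels

Use the same $(X,Z)$ for all $\lambda$. Then $\log W=Q(\lambda)-\log n$, where

$$Q(\lambda)=\sum_{i=1}^d(s_i-\log\cosh s_i),\qquad s_i=\lambda(\lambda+X_iZ_i).$$

The summands are i.i.d., and their mean $\mathcal I(\lambda)$ is the mutual information of the binary Gaussian channel. The I-MMSE identity (Guo et al., 2005) states that $\mathcal I'(\lambda)=\lambda\,\mathbb E\operatorname{Var}(X_1\mid y_1)$, which is positive for $\lambda>0$. We have $\mathcal I(0)=0$, and Fano's inequality gives $\mathcal I(4)>\frac12\log2$. Let $\lambda_c\in(0,4)$ solve $\mathcal I(\lambda_c)=\frac12\log2$.

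**The term $P_1$.** For large $d$, let $\lambda_d$ solve $d\,\mathcal I(\lambda_d)=\log(n\tau)$. Then $\lambda_d\to\lambda_c$, so $|\mathcal I(\lambda)-\mathcal I(\lambda_d)|\ge c|\lambda-\lambda_d|$ on $[0,4]$. Since $\operatorname{Var}Q\le Cd$, Chebyshev's inequality gives

$$\int_0^4\sqrt{P_1}\,d\lambda\le\int_0^4\min\Big(1,\frac C{\sqrt d\,|\lambda-\lambda_d|}\Big)d\lambda\le\frac{C\log d}{\sqrt d}.$$

**The term $P_2$.** Each summand of $Q$ and its first two derivatives have second moments bounded uniformly on $[0,4]$. Applying $\sup f^2\le C\int_0^4(f^2+f'^2)$ to $Q/d-\mathcal I$ and to its derivative gives

$$\mathbb E\sup_\lambda|Q/d-\mathcal I|^2+\mathbb E\sup_\lambda|Q'/d-\mathcal I'|^2\le C/d.$$

With probability at least $1-C/d$, we therefore have $\log W\le-cd$ on $[0,\lambda_c/2]$ and $Q'\ge cd$ on $[\lambda_c/2,4]$. On this event, the set of $\lambda$ with $|\log W|\le2\log d$ has length at most $C\log d/d$. Thus $\int_0^4P_2\,d\lambda\le C\log d/d$.

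Integrating Eqs. (11) and (12) shows that the average of $\varepsilon$ over codes is at most $C\alpha\log d/\sqrt d$. Fix a code that meets this bound.

### B.4 The Student Misses the Code

Let $S$ consist of the points whose sign vector is within Hamming distance $0.01d$ of a codeword. A sample from the code component of $\mu_\sigma$ has the form $(4c_j+Z)/5$. Each sign is flipped independently with probability below $0.005$, so Hoeffding's inequality gives $\mu_\sigma(S)\ge\alpha(1-e^{-cd})$.

The student's output has the law of $(4X+Z)/5$, whose sign vector is uniform. A Hamming ball of radius $0.1d$ contains at most $2^{0.47d}$ points. Hence, except with probability $2\cdot2^{-0.03d}$, this sign vector is farther than $0.1d$ from every codeword. Except with probability $e^{-cd}$, at most $0.01d$ output coordinates have magnitude below $1/5$.

On both events, every point of $S$ disagrees in sign with the output in at least $0.08d$ coordinates where the output has magnitude at least $1/5$. The distance to $S$ is then at least $\sqrt{0.08d}/5>\sqrt d/20$. ∎

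## C Proof of Theorem 3

Let $\eta=\rho/(200\Lambda^3)$ and $z'=\sqrt{1-\rho^2}\,z+\rho g$, where $g$ is an independent standard Gaussian. Outside an event of probability $\beta+\rho^2+2\varepsilon/\eta$, the seed $z$ satisfies the bi-Lipschitz hypothesis together with

$$\|z\|\le\sqrt d/\rho,\qquad r(z)\le\eta,\qquad\mathbb E[r(z')\mid z]\le\eta.$$

Fix such a seed. Let $\Phi_t$ solve $\dot\Phi_t=\nabla v(x_t(z),t)\,\Phi_t$ with $\Phi_1=I$.

**The linearized flow is bounded.** We claim that $\|\Phi_t\|,\|\Phi_t^{-1}\|<2\Lambda$ for all $t$. Otherwise, let $\tau$ be the first time, moving down from $1$, at which one of these norms equals $2\Lambda$. Choose a unit vector $w$ with $\|\Phi_\tau w\|\in\{2\Lambda,1/(2\Lambda)\}$.

Let $z''=z'-hw$, where $h=2\rho\langle w,g\rangle$. By reflection symmetry, $z''$ and $z'$ have the same law given $z$. There is a value of $g$ for which

$$\|g\|\le3\sqrt d,\qquad|h|\ge\rho,\qquad r(z')\le5\eta,\qquad r(z'')\le5\eta,$$

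because the four failure probabilities sum to at most $1/9+0.39+0.2+0.2<1$. For this value, both $z'$ and $z''$ lie within $4\rho\sqrt d$ of $z$.

For $t\ge\tau$, we have $\|\Phi_\tau\Phi_t^{-1}\|\le4\Lambda^2$. Also, $r$ dominates the unweighted integral of the velocity error. Taylor's theorem and variation of constants give

$$\|x_\tau(z')-x_\tau(z)-\Phi_\tau(z'-z)\|\le4\Lambda^2\big(6\eta+8M\Lambda^2\rho^2d\big).$$

The same bound holds for $z''$. Subtracting,

$$\|x_\tau(z')-x_\tau(z'')-h\Phi_\tau w\|\le48\Lambda^2\eta+64M\Lambda^4\rho^2d\le0.49\,\rho/\Lambda.$$

However, $\|x_\tau(z')-x_\tau(z'')\|$ lies between $|h|/\Lambda$ and $\Lambda|h|$. By the choice of $w$, the left side is at least $|h|/(2\Lambda)\ge\rho/(2\Lambda)$. This contradiction proves the claim.

**The teacher stays close.** If $r(z)=0$, the student follows the teacher by uniqueness. Otherwise, let $s(t)$ be the largest distance on $[t,1]$ between the teacher and student trajectories from $z$. Variation of constants gives

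$$s(t)\le4\Lambda^2r(z)+2M\Lambda^2s(t)^2.$$

Since $16M\Lambda^4r(z)<1/2$, this inequality excludes the value $s(t)=8\Lambda^2r(z)$. The function $s$ is continuous and $s(1)=0$, so it stays below this value. ∎

## D Proofs for Re-Noised Imitation

### D.1 The KL Bound

We use the coordinates of §A.1. For $a>0$, let $f$ be the density of $w=y_\lambda+\sqrt a\,\zeta$. Let $h$ be the density of $\lambda X+\sqrt{1+a}\,Z$, and let $m_a(\cdot,\lambda)$ be the posterior mean of $X$ given this latter observation. Define

$$k(\lambda,a)=\mathrm{KL}(f\|h),\qquad F(\lambda,a)=\mathbb E\Big\|\nabla\log\frac fh(w)\Big\|^2,\qquad e(\lambda,a)=\mathbb E\|u_\lambda-m_a(w,\lambda)\|^2.$$

Then $k(0,a)=0$, and $k(\lambda_*,\bar a)$ is the left side of Eq. (5). Changing variables in Eq. (4) gives

$$\mathcal L(a)=\int_0^{\lambda_*}(1+\lambda)\,e(\lambda,a)\,d\lambda.\tag{13}$$

**Two derivatives.** We use the entropy chain rule (Ambrosio et al., 2008, Chapter 10). Suppose densities $f$ with finite second moments solve a continuity equation with velocity $b$, and that their kinetic energy and Fisher information are integrable in time. Then $\int f\log f$ is absolutely continuous, with derivative $\mathbb E\langle b,\nabla\log f\rangle$.

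These conditions hold in both parameters when $a$ is bounded away from zero. Indeed, $f$ has Fisher information at most $d/a$, and $\mathcal L(0)<\infty$ implies $\mathbb E\int\|u_\lambda\|^2d\lambda<\infty$. Moreover, $m_a$ is bounded and Lipschitz, and $\nabla\log h(w)=(\lambda m_a-w)/(1+a)$.

If $h$ moves with a Lipschitz velocity $c$, the derivative of $-\mathbb E\log h(w)$ is $\mathbb E[\operatorname{div}c+\langle c-b,\nabla\log h\rangle]$. Integrating the divergence by parts, the derivative of $k$ is

$$\mathbb E\langle b-c,\nabla\log(f/h)\rangle.$$

In the parameter $\lambda$, the velocities are $b=\mathbb E[u_\lambda\mid w]$ and $c=m_a$. In the parameter $a$, they are $b=-\frac12\nabla\log f$ and $c=-\frac12\nabla\log h$. Therefore

$$\partial_\lambda k\le\sqrt{eF},\qquad\partial_ak=-\tfrac12F.\tag{14}$$

The second relation is the relative de Bruijn identity (Verdú, 2010).

**Averaging over re-noising levels.** Fix $a_0\in(0,\bar a)$. Let $\chi$ be a nondecreasing Lipschitz function with $\chi(a_0)=0$ and $\chi(\bar a)=1$. All integrals in $a$ below are over $[a_0,\bar a]$. Integration by parts and Eq. (14) give

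$$\Psi(\lambda):=\int(\chi^2)'\,k\,da=k(\lambda,\bar a)+\frac12\int\chi^2F\,da.$$

Thus $\Psi$ dominates both the desired divergence and the Fisher term that drives its growth. By Cauchy–Schwarz,

$$\Psi'\le2\int\chi\chi'\sqrt{eF}\,da\le2\sqrt{2\Psi}\,\Big(\int\chi'^2e\,da\Big)^{1/2}.$$

Integrate this inequality from $\Psi(0)=0$, and apply Cauchy–Schwarz with weight $1+\lambda$. Using Eq. (13) and $1+\lambda_*=1/\sigma$, we obtain

$$k(\lambda_*,\bar a)\le2\left[\int_0^{\lambda_*}\Big(\int\chi'^2e\,da\Big)^{1/2}d\lambda\right]^2\le2\log(1/\sigma)\int\chi'(a)^2\mathcal L(a)\,da.$$

For $\eta>0$, choose $\chi'$ proportional to $1/(\mathcal L+\eta)$. The last integral is then at most $\big(\int da/(\mathcal L+\eta)\big)^{-1}$. Letting $\eta$ and $a_0$ decrease to zero proves Eq. (5).

### D.2 The Teacher's Loss

Let $\psi(\lambda)$ be the minimum mean squared error of estimating $X$ from $\lambda X+Z$. If $\operatorname{tr}\operatorname{Cov}(\mu)\le d$, the best linear estimator and Jensen's inequality give

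$$\psi(\lambda)\le\frac d{1+\lambda^2}\le\frac{2d}{(1+\lambda)^2}.$$

On teacher trajectories, $y_\lambda$ has the law of $\lambda X+Z$, and $u_\lambda=m(y_\lambda,\lambda)$. Orthogonality of conditional expectations yields

$$e(\lambda,a)=\psi\big(\lambda/\sqrt{1+a}\big)-\psi(\lambda).$$

Substituting into Eq. (13) and rescaling $\lambda$ in the first term gives

$$\mathcal L(a)\le a\int_0^{\lambda_*}(1+\lambda)\psi(\lambda)\,d\lambda\le2ad\log(1/\sigma).$$

This completes the proof of Theorem 4. ∎

### D.3 Proof of Proposition 2

Rotate the two modes to $\pm\sqrt d\,e_1$, and take $d$ large enough that $d^{-1/2}\le\lambda_*$. Set $u_\lambda=-\sqrt d\,z_1e_1$ for $\lambda\le d^{-1/2}$, and $u_\lambda=0$ afterward. From $\lambda=d^{-1/2}$ onward, the first coordinate of $y_\lambda$ is zero, so $m=u=0$. Before that time, $\mathbb E\|u-m\|^2\le4d$. Eq. (13) gives $\mathcal L(0)\le8\sqrt d$.

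After rescaling by $1/\sigma$, the first coordinate of the smoothed output has law $\mathcal N(0,\bar a)$. That of the smoothed data is an equal mixture of $\mathcal N(\pm\lambda_*\sqrt d,\,1+\bar a)$. Its negative log density at $s$ is at least $(\lambda_*\sqrt d-|s|)^2/(2+2\bar a)$. The KL divergence is therefore $\Omega(d)$. ∎
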